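\documentclass[authoryear,preprint,1p]{elsarticle}

\usepackage{amssymb,amsthm,amsmath,bm}
\newcommand{\Es}{\mathbb{E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\ve}{\bm{\varepsilon}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bP}{\bm{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}
\title{Residual information and maximin power for the shape parameter in the Birnbaum--Saunders regression model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the power of all tests on the shape $\alpha$ of a Birnbaum--Saunders regression with $n$ observations and $p<n$ unknown coefficients, power being measured at the least favourable coefficients. For every full-rank design and every $\alpha$, the Fisher information about $\alpha$ in the residuals is worth between $r(\alpha)^2(n-p)$ and $n-p$ observations, with $r(\alpha)$ explicit. Both constants are best possible. When $n-p\to\infty$, the same limits apply to the local power of the best test. When the leverages are polynomially small, we find the exact leading term of the power loss: each coefficient costs $c(\alpha)>1$ observations, with $c(\alpha)$ in closed form. For fixed $p$ and leverages of order $1/n$, the one-sided likelihood ratio, Wald, score and gradient tests attain this bound, provided they use exact critical values and the likelihood roots nearest the least squares fit.
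\end{abstract}
\begin{keyword}
Birnbaum--Saunders distribution\sep Deficiency\sep Fisher information\sep Leverage\sep Local power\sep Maximin test.
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{introduction}

The Birnbaum--Saunders ($\mathcal{BS}$) law was derived by \cite{BS69} as a description of fatigue life. \cite{RN91} built on it the regression model for log-lifetimes
\begin{equation}\label{model}
y_i=\bm{x}_i^\top\bm{\beta}+\varepsilon_i,\qquad
\varepsilon_i=2\,{\rm arsinh}(\alpha Z_i/2),\qquad i=1,\ldots,n.
\end{equation}
Here the $Z_i$ are independent standard normal variables, $\alpha>0$ is the shape parameter, and the fixed matrix $\bm{X}=(\bm{x}_1,\ldots,\bm{x}_n)^\top$ has full column rank $p$, with $1\le p<n$.

\cite{LF11} studied the likelihood ratio, Wald, score and gradient tests in this model. For $\mathcal{H}_0:\alpha=\alpha_0$, with $p$ fixed, they expanded the four local powers to order $n^{-1/2}$. The leading term has noncentrality $2n(\alpha-\alpha_0)^2/\alpha^2$, just as if $\bm{\beta}$ were known. The next term involves the design only through its rank, and it orders the tests one way for $\alpha>\alpha_0$ and the opposite way for $\alpha<\alpha_0$. The Bartlett factor for this hypothesis also involves the design only through its rank \citep{LFC10}. Further expansions were given by \cite{LF12} and \cite{VFL13}. All these results concern particular statistics in fixed dimension. They leave open how much a different test could gain, and whether the rank is all that matters.

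In this paper we answer both questions by bounding the power that any test can guarantee for all $\bm{\beta}$. Write the Fisher information about $\alpha$ in the least squares residuals as $2\nu/\alpha^2$, so that $\nu$ is an effective number of observations, and let $h_1,\ldots,h_n$ be the leverages. Our first result is that, for every design and every $\alpha$,
\begin{equation}\label{main}
r(\alpha)^2(n-p)<\nu\le n-p-\kappa(\alpha)\sum_{i=1}^n h_i(1-h_i),
\end{equation}
where $r(\alpha)$ and $\kappa(\alpha)$ are explicit numbers in $(0,1)$. The infimum of $\nu/(n-p)$ over designs is $r(\alpha)^2$ and its maximum is $1$. Since $r(\alpha)\to0$ as $\alpha\to\infty$, two designs with the same $n$ and $p$ can differ in information by an arbitrarily large factor. When $n-p\to\infty$, (\ref{main}) carries over to local power. In particular, the first-order power found by \cite{LF11} can be guaranteed by some test if and only if $p/n\to0$.

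Our second result is that $\nu=n-c(\alpha)p+O(\sum h_i^2)$, uniformly over designs for each $\alpha$. The cost $c(\alpha)$ of a coefficient exceeds $1$, and it tends to $1$ as $\alpha\to0$ and to $2$ as $\alpha\to\infty$. If $\sum h_i^2\le pn^{-\zeta}$ for some $\zeta>0$, the best one-sided test falls short of the best test with known $\bm{\beta}$ by the power of $c(\alpha)p\{1+o(1)\}$ observations. This holds both for fixed $p$, where the loss is of order $n^{-1}$, and for growing $p$.

The idea of expressing a power loss as a number of observations is due to \cite{HL70}; see also \cite{BCZ81}. For curved exponential families of fixed dimension, \citet[Chapter~8]{Amari85} expresses the loss caused by nuisance parameters through curvatures, and $c(\alpha)$ is a constant of that kind. Our contribution there is a bound against all tests that is uniform in the design and the dimension. The closest relatives of (\ref{main}) are the inequalities for location information in linear images of independent variables \citep{Zamir98}; see \cite{KY08} for some extensions to other parameters. We bound the information in a marginal law by choosing a vector field, an idea taken from \cite{BBN03} and \cite{ABBN04}. We know of no earlier version of (\ref{main}). Its upper bound is not a general property of regression models: it fails for Laplace errors.

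Section~\ref{background} fixes notation and collects the tools. Section~\ref{information} treats the information in the residuals. Section~\ref{power} bounds local power for arbitrary designs, and Section~\ref{loss} finds the exact loss under small leverages. Section~\ref{discussion} closes with numerical values and limitations.

\section{Background}\label{background}

Let $\bH=(h_{ij})=\bm{X}(\bm{X}^\top\bm{X})^{-1}\bm{X}^\top$, $h_i=h_{ii}$ and $\bP=(P_{ij})=\bm{I}_n-\bH$. The residual vector is $\bm{e}=\bP\bm{y}=\bP\ve$. Put
\[
m=n-p,\qquad \Delta=\sum_i h_i(1-h_i),\qquad \omega^2=\sum_i h_i^2 .
\]
Then $\sum_iP_{ii}^2=m-\Delta$ and $\sum_{i\ne j}P_{ij}^2=\Delta$.

A test is {\it invariant} if it is a function of $\bm{e}$. The four tests above are invariant. By the Hunt--Stein theorem \citep[Section~8.5]{LR05}, for every test $\phi$ there is an invariant test $\bar\phi$ with
\[
\inf_{\bm{\beta}}\Es_{\bm{\beta},\alpha}\phi\le\Es_\alpha\bar\phi\le\sup_{\bm{\beta}}\Es_{\bm{\beta},\alpha}\phi\qquad\mbox{for all }\alpha .
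\]
Upper bounds on guaranteed power therefore need only be proved for invariant tests.

Let $\tau=\log\alpha$. The error density is
$f(x)=(2\pi\alpha^2)^{-1/2}\cosh(x/2)\exp\{-2\alpha^{-2}\sinh^2(x/2)\}$. Define $u(x)=2\tanh(x/2)$ and
\[
s(x)=-\frac{f'(x)}{f(x)}=\frac{\sinh x}{\alpha^2}-\frac{u(x)}{4},\qquad
U(x)=\frac{\partial\log f(x)}{\partial\tau}=\frac{4\sinh^2(x/2)}{\alpha^2}-1 .
\]
Then $U(\varepsilon_i)=Z_i^2-1$, and $u(\varepsilon_i)=\partial\varepsilon_i/\partial\tau$ with $Z_i$ held fixed. Direct calculation gives
\begin{equation}\label{ident}
U=us-u',\qquad U'=2s+u/2 .
\end{equation}
For a function $A$ we write $A_i=A(\varepsilon_i)$, $\bm{A}=(A_1,\ldots,A_n)^\top$ and $\Es A=\Es A_1$. Functions act on vectors coordinatewise, and $\circ$ is the coordinatewise product. Put
\[
b=\Es u'=\Es\frac{1}{1+\alpha^2Z_1^2/4}=\frac{2\sqrt{2\pi}}{\alpha}\,{\rm e}^{2/\alpha^2}\Phi(-2/\alpha),\qquad
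\psi=2+\frac4{\alpha^2}-b,
\]
where $\Phi$ is the standard normal distribution function. This $\psi$ is the function $\psi(\alpha)$ of \cite{LF11}. Integration by parts and the identity $u^2=4(1-u')$ give
\begin{equation}\label{moments}
J:=\Es s^2=\Es s'=\psi/4,\qquad \Es(us)=b,\qquad \Es u^2=4(1-b).
\end{equation}
With $\sigma^2=\Es\varepsilon_1^2$, the constants in our results are
\begin{equation}\label{constants}
\begin{aligned}
\kappa&=1-\frac{\psi(1-b)+b^2}{2},& c&=1+\frac2\psi-\frac{b^2}{\psi^2},\\
r&=\frac{\partial\log\sigma}{\partial\tau}=\frac{\Es(\varepsilon_1u_1)}{\sigma^2},\qquad&
\eta&=\frac12\Bigl(3-\frac{\Es\varepsilon_1^4}{\sigma^4}\Bigr).
\end{aligned}
\end{equation}

Call a function {\it regular} if it is smooth and its derivatives of every order, including order zero, grow at most exponentially. For a regular vector field $\bm{w}=\bm{w}(\ve)$ define
\[
\delta(\bm{w})=\sum_i\bigl(w_is_i-\partial w_i/\partial\varepsilon_i\bigr).
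\]
For regular $F$ we have $\Es\{F\delta(\bm{w})\}=\Es(\bm{w}^\top\nabla F)$ and $\delta(F\bm{w})=F\delta(\bm{w})-\bm{w}^\top\nabla F$. By (\ref{ident}), the score for $\tau$ with $\bm{\beta}$ known is $\delta(\bm{u})=\sum_iU_i=Q-n$, where $Q=\sum_iZ_i^2$.

\begin{lemma}\label{lem:div}
If $\bm{w}$ is regular and takes its values in the column space of $\bm{X}$, then $\Es\{\delta(\bm{w})\mid\bm{e}\}=0$ and
$2\nu=\Var[\Es\{\delta(\bm{u}+\bm{w})\mid\bm{e}\}]$.
\end{lemma}

\begin{proof}
We have $\delta(\bm{w})f^{\otimes n}=-{\rm div}(\bm{w}f^{\otimes n})$. The field $\bm{w}$ is tangent to each affine space on which $\bm{e}$ is constant, and $f$ decays faster than any exponential. So this divergence integrates to zero over each such space. The second assertion follows because the score for $\tau$ based on $\bm{e}$ is $\Es\{\delta(\bm{u})\mid\bm{e}\}$.
\end{proof}

Below, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_q$ is the $L^q$ norm, $2\le q<\infty$. Constants $C$ may depend on $q$, on the scalar functions involved and, locally uniformly, on $\alpha$. They never depend on $n$ or $\bm{X}$.

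\begin{lemma}\label{lem:mom}
Let $A$ and $B$ be regular functions on $\mathbb{R}$.
\begin{enumerate}
\item[(i)] If $\Es A=\Es B=0$, then for any fixed vector $\bm{v}$ and matrix $\bm{M}$,
\[
\|\bm{v}^\top\bm{B}\|_q\le C|\bm{v}|,\qquad
\|\bm{A}^\top\bm{M}\bm{B}-\Es(\bm{A}^\top\bm{M}\bm{B})\|_q^2\le C\sum_{j,l}M_{jl}^2 .
\]
\item[(ii)] If $A$ is even, $B$ is odd and $\bm{N}$ is an orthogonal projection, then
\[
\|(\bm{N}\bm{B})_i\|_q^2\le CN_{ii},\qquad
\|[\bm{N}\{(\bm{A}-\Es\bm{A})\circ\bm{N}\bm{B}\}]_i\|_q^2\le C\sum_jN_{ij}^2N_{jj}\le CN_{ii}.
\]
\item[(iii)] For regular $F=F(\ve)$, $\|F-\Es F\|_q\le C\|\,|\nabla F|\,\|_q$, with $C$ not depending on $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Martingale differences $\xi_j$ satisfy $\|\sum\xi_j\|_q^2\le C\sum\|\xi_j\|_q^2$, by the square function inequality of \cite{Burk73} and Minkowski's inequality. Apply this to the linear form, and then to the diagonal and the two triangular parts of the bilinear form. This gives (i). Part (ii) follows on taking $v_j=N_{ij}$ and $M_{jl}=N_{ij}N_{jl}$; the means vanish by parity. Part (iii) is the Gaussian Poincar\'e inequality in $L^q$ \citep{Pisier86}, since $\varepsilon_i$ is an $\alpha$-Lipschitz function of $Z_i$.
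\end{proof}

\section{Residual information in the $\mathcal{BS}$ regression model}\label{information}

We first give bounds that hold in every sample. Define
\[
\nu^-=\frac{r^2m^2}{m-\eta(m-\Delta)},\qquad \nu^+=m-\kappa\Delta .
\]

\begin{theorem}\label{thm:info}
For every $\alpha>0$ the numbers $\kappa$, $r$ and $\eta$ lie in $(0,1)$, and for every design
\[
r^2m<\nu^-\le\nu\le\nu^+\le m .
\]
Moreover, $\nu=m$ if and only if every leverage is $0$ or $1$. For each $m$, the infimum of $\nu$ over designs with $n-p=m$ is $r^2m$.
\end{theorem}

\begin{proof}
{\it Upper bound.} Take $\bm{w}=-\bH\bm{u}$ in Lemma~\ref{lem:div}. Then $2\nu\le\Var\,T$, where
\begin{equation}\label{T}
T=\delta(\bP\bm{u})=\bm{s}^\top\bP\bm{u}-\sum_iP_{ii}u_i'=\sum_iP_{ii}(Z_i^2-1)+\sum_{i\ne j}P_{ij}s_iu_j .
\end{equation}
Since $s$ and $u$ are odd, (\ref{moments}) gives
\[
\Var\,T=2(m-\Delta)+\{\psi(1-b)+b^2\}\Delta=2\nu^+ .
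\]
Clearly $\kappa<1$. The variables $Z_1^2$ and $(1+\alpha^2Z_1^2/4)^{-1}$ are negatively correlated, so
\[
\frac{4}{\alpha^2}(1-b)=\Es\frac{Z_1^2}{1+\alpha^2Z_1^2/4}<b .
\]
Hence $\psi(1-b)<(2-b)(1-b)+b$, which says that $\kappa>b(1-b)>0$. Thus $\nu=m$ forces $\Delta=0$. Conversely, if $\Delta=0$ then $\bP$ is diagonal, the residuals are $m$ of the errors, and $\nu=m$.

{\it Lower bound.} The residual sum of squares has
\begin{equation}\label{rss}
\Es|\bm{e}|^2=m\sigma^2,\qquad \Var|\bm{e}|^2=2\sigma^4\{m-\eta(m-\Delta)\}.
\end{equation}
Its mean has $\tau$-derivative $2rm\sigma^2$, so the Cram\'er--Rao inequality gives $\nu\ge\nu^-$. We have $0<r<1$ because $0<u(x)/x<1$, and $\eta<1$ because $\varepsilon_1^2$ is not constant.

To see that $\eta>0$, let $Y=\varepsilon_1^2/\sigma^2$. As functions of $Z_1^2$, the variable $Y$ is strictly increasing and $Y/Z_1^2$ is strictly decreasing. Since $\Es Y=\Es Z_1^2$, there is a $y_0$ such that $Y-Z_1^2$ has the sign of $y_0-Z_1^2$, and $Y+Z_1^2-2y_0$ has the opposite sign. Therefore
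$-2\eta=\Es\{(Y-Z_1^2)(Y+Z_1^2-2y_0)\}<0$. As $m-\Delta>0$, it follows that $\nu^->r^2m$.

{\it Sharpness of the lower bound.} Let $k=2^j$. Take $m$ separate $2^j$ factorial experiments, and in each fit every effect except the interaction of highest order. By symmetry of the errors, the residuals are equivalent to $m$ independent copies of $V_k=k^{-1/2}\sum_{i\le k}\varepsilon_i$. So $\nu=m\nu_k$, where $2\nu_k$ is the information about $\tau$ in $V_k$. We show that $\nu_k\to r^2$.

Let $f_k$ be the density of $V_k$ and $\hat f$ the characteristic function of $\varepsilon_1$. The Fourier transforms of $f_k$ and $\partial_\tau f_k$ are
\[
\hat f(t/\sqrt k)^k\qquad\mbox{and}\qquad \hat f(t/\sqrt k)^{k-1}\cdot k\,\Es[U_1\{\cos(t\varepsilon_1/\sqrt k)-1\}].
\]
The factor after the dot is bounded by $Ct^2$ and tends to $-r\sigma^2t^2$. Since $f$ is a Schwartz density, $|\hat f(t)|\le(1+c_0t^2)^{-1}$ for some $c_0>0$. Hence $|\hat f(t/\sqrt k)|^{k-1}\le(1+c_0t^2/4)^{-2}$ for $k\ge4$. By Fourier inversion and dominated convergence, $f_k(x)$ tends to the $N(0,\sigma^2)$ density and $\partial_\tau\log f_k(x)\to r(x^2/\sigma^2-1)$ for every $x$.

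This score is $\Es(T\mid V_k)$, with $T$ computed for $m=1$. Its fourth moment is therefore bounded in $k$, by Lemma~\ref{lem:mom}(i). So its second moment $2\nu_k$ tends to $2r^2$.
\end{proof}

As $\alpha\to\infty$ we have $|\varepsilon_1|/(2\log\alpha)\to1$ and $|u_1|\to2$ in $L^2$, so $r\sim1/\log\alpha$. For large $k$, the factorial design above then has a small fraction of the information of a design with the same $n$ and $p$ and with $\Delta=0$.

As $\alpha\to0$, Taylor expansion gives $b=1-\alpha^2/4+3\alpha^4/16+O(\alpha^6)$, $\sigma^2/\alpha^2=1-\alpha^2/4+O(\alpha^4)$, $r=1-\alpha^2/4+O(\alpha^4)$ and $\Es\varepsilon_1^4/\alpha^4=3-5\alpha^2/2+O(\alpha^4)$. Each of $\kappa$, $\eta$ and $1-r^2$ is thus $\alpha^2/2+O(\alpha^4)$. The two bounds agree to this order, and
\begin{equation}\label{smallalpha}
\nu=m-\frac{\alpha^2}{2}\sum_ih_i(1-h_i)+O(\alpha^4m)
\end{equation}
uniformly over all designs.

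The inequality $\nu\le m$ depends on the error law. One Laplace observation has information $1$ about its log-scale. The Cram\'er--Rao argument above shows that the single residual $V_k$ then has information at least $4/(2+3/k)$, which exceeds $1$ for all $k\ge2$.

We now turn to small leverages, where a better vector field is available. Put $a=1+b/\psi$ and $g=(as-U')/J$. By (\ref{ident}), $g=-\{(1-b/\psi)s+u/2\}/J$, and (\ref{moments}) gives
\begin{equation}\label{g}
\Es g'=\Es(gs)=-a,\qquad U'+Jg-as=0,\qquad -\Es(gU')=J\,\Es g^2+a^2=2c .
\end{equation}
Define
\[
D=\delta(\bH\bm{g})=\bm{s}^\top\bH\bm{g}-\sum_ih_ig_i',\qquad T_*=\delta(\bm{u}+\bH\bm{g})=Q-n+D,
\]
\[
F(\bm{x})=\sum_iU(x_i)+s(\bm{x})^\top\bH g(\bm{x}),\qquad S_*=F(\bm{e})-\Es F(\bm{e}).
\]
For a given $\alpha$, the statistic $S_*$ is a function of the least squares residuals.

\begin{theorem}\label{thm:cost}
For every $\alpha>0$ and every design, $\|S_*-T_*\|_q\le C\omega$ and
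\[
|\nu-(n-cp)|\le C\omega^2 .
\]
\end{theorem}

\begin{proof}
Call a random vector $\bm{v}$ {\it small} if $\sum_i\|v_i\|_q^2\le C\omega^2$ for every $q$. This implies $\|\,|\bm{v}|\,\|_q\le C\omega$. By H\"older's inequality, a small vector stays small when its coordinates are multiplied by variables with uniformly bounded moments of every order. Write $\equiv$ for equality up to a small vector.

Let $\bm{d}=\bH\ve=\ve-\bm{e}$. Each $d_i$ is an odd, $\alpha\sqrt{h_i}$-Lipschitz function of $\bm{Z}$. By Gaussian concentration, $\|d_i\|_q\le C\sqrt{h_i}$ and the exponential moments of $d_i$ are bounded. For regular $A$, Taylor's formula then yields
\begin{equation}\label{taylor}
\|A(e_i)-A_i\|_q\le C\sqrt{h_i},\qquad A(\bm{e})\equiv\bm{A}-\bm{A}'\circ\bm{d}.
\end{equation}

We claim that, for odd regular $B$,
\begin{equation}\label{projected}
\bH B(\bm{e})\equiv\bH\bm{B}-(\Es B')\bm{d}.
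\end{equation}
The $i$th coordinate of the difference is odd in $\ve$, so it has mean zero. With $\bH_i$ the $i$th column of $\bH$, its gradient is
\[
\bP[\{B'(\bm{e})-\bm{B}'\}\circ\bH_i]-\bH\{(\bm{B}'-\Es\bm{B}')\circ\bH_i\}.
\]
By (\ref{taylor}), the squared length of the first term has $L^q$ norm at most $C\sum_jh_{ij}^2h_j$. The squared length of the second is a quadratic form in centred variables. Its matrix is positive semidefinite with trace $\sum_jh_{ij}^2h_j$, so Lemma~\ref{lem:mom}(i) gives the same bound. Now apply Lemma~\ref{lem:mom}(iii) and use $\sum_{i,j}h_{ij}^2h_j=\omega^2$. This proves (\ref{projected}).

The gradient of $F$ is $\nabla F(\bm{x})=U'(\bm{x})+s'(\bm{x})\circ\bH g(\bm{x})+g'(\bm{x})\circ\bH s(\bm{x})$. From (\ref{taylor}), (\ref{projected}) and Lemma~\ref{lem:mom}(ii),
\begin{align*}
\nabla F(\bm{e})-\nabla F(\ve)&\equiv-(\bm{U}''-a\bm{s}'+J\bm{g}')\circ\bm{d},\\
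\bH\nabla F(\ve)&\equiv\bH(\bm{U}'+J\bm{g}-a\bm{s}).
\end{align*}
Both right-hand sides vanish by (\ref{g}). The gradient of $\ve\mapsto F(\bP\ve)-F(\ve)$ is $\bP\{\nabla F(\bm{e})-\nabla F(\ve)\}-\bH\nabla F(\ve)$, so its length has $L^q$ norm at most $C\omega$. By Lemma~\ref{lem:mom}(iii), $F(\bm{e})-F(\ve)$ is within $C\omega$ of its mean in $L^q$. By Lemma~\ref{lem:mom}(i), so is $F(\ve)-T_*=\sum_ih_ig_i'$. Since $\Es T_*=0$, the first assertion follows.

Next, (\ref{g}) gives
\begin{equation}\label{Dmom}
\begin{aligned}
\Es\{(Q-n)D\}&=\Es(\bm{g}^\top\bH\bm{U}')=-2cp,\\
\Es D^2&=\omega^2\,\Es(gs-g')^2+(p-\omega^2)(J\,\Es g^2+a^2)=2cp+O(\omega^2).
\end{aligned}
\end{equation}
Thus $\Var\,T_*=2(n-cp)+O(\omega^2)$. Finally, by Lemma~\ref{lem:div},
\[
0\le\Var\,T_*-2\nu=\Es\{T_*-\Es(T_*\mid\bm{e})\}^2\le\Es(T_*-S_*)^2\le C\omega^2.\qedhere
\]
\end{proof}

Since $b<1<\psi$, we have $c>1$. The remainder cannot be reduced uniformly over designs, for $\nu-(n-cp)=(c-1)\omega^2$ when $\Delta=0$.

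\section{Local power}\label{power}

From now on we fix $\alpha_0$ and a level $\gamma\in(0,1)$, and evaluate the constants (\ref{constants}) and the statistic $S_*$ at $\alpha_0$. The size of a test $\phi$ of $\mathcal{H}_0:\alpha=\alpha_0$ is $\sup_{\bm{\beta}}\Es_{\bm{\beta},\alpha_0}\phi$. Its guaranteed power at $\alpha=\alpha_0{\rm e}^\theta$ is
\[
\Pi(\theta)=\inf_{\bm{\beta}}\Es_{\bm{\beta},\alpha}\phi .
\]
Let $z_\gamma=\Phi^{-1}(1-\gamma)$, and let $G_{1,\lambda}$ be the distribution function of $(Z_1+\sqrt\lambda)^2$.

\begin{theorem}\label{thm:power}
Consider any sequence of designs with $m\to\infty$, and numbers $\theta>0$ with $m\theta^2$ bounded. Put $\lambda^\pm=2\nu^\pm\theta^2$.
\begin{enumerate}
\item[(a)] All tests of size at most $\gamma+o(1)$ satisfy
\begin{align*}
\max\{\Pi(\theta),\Pi(-\theta)\}&\le\Phi(\sqrt{\lambda^+}-z_\gamma)+o(1),\\
\{\Pi(\theta)+\Pi(-\theta)\}/2&\le1-G_{1,\lambda^+}(z_{\gamma/2}^2)+o(1).
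\end{align*}
\item[(b)] The one-sided size-$\gamma$ tests based on $|\bm{e}|^2$ have power $\Phi(\sqrt{\lambda^-}-z_\gamma)+o(1)$ on the side tested. The equal-tailed test has power $1-G_{1,\lambda^-}(z_{\gamma/2}^2)+o(1)$ on both sides.
\item[(c)] If $\Delta=0$, each bound in (a) is attained. For every $r_1>r$ there is a sequence of designs for which (a) holds with $2r_1^2m\theta^2$ in place of $\lambda^+$.
\end{enumerate}
\end{theorem}

Part (a) does not follow from Theorem~\ref{thm:info} alone, because we have not shown that the residual likelihood is locally asymptotically normal. We work with $T$ instead. As in the Malliavin--Stein method \citep{NP09}, the key is that $\Gamma=(\bP\bm{u})^\top\nabla T$ is nearly constant.

\begin{proof}
(a) We may take $\phi$ invariant. Let $v=2\nu^+$, evaluated at $\alpha_0$, so that $2(1-\kappa)m\le v\le2m$. Put $\tau=\log\alpha_0+t/\sqrt v$, and let $T$, $\Gamma$ and expectations be computed at this $\tau$. All estimates below are uniform for bounded $t$.

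We have $\Es\Gamma=\Es T^2=v+O(\sqrt m)$, because $\kappa$ is smooth in $\tau$ and $\Delta\le m$. By (\ref{T}),
\[
\Gamma=\sum_i\bigl\{s_i'(\bP\bm{u})_i^2+u_i'(\bP\bm{u})_i(\bP\bm{s})_i-P_{ii}u_i''(\bP\bm{u})_i\bigr\}.
\]
With $\bP_d=(P_{11},\ldots,P_{nn})^\top$, differentiation gives
\begin{align*}
\frac{\partial\Gamma}{\partial\varepsilon_j}={}&s_j''(\bP\bm{u})_j^2+u_j''(\bP\bm{u})_j(\bP\bm{s})_j-P_{jj}u_j'''(\bP\bm{u})_j\\
&+u_j'\{\bP(2\bm{s}'\circ\bP\bm{u}+\bm{u}'\circ\bP\bm{s}-\bP_d\circ\bm{u}'')\}_j+s_j'\{\bP(\bm{u}'\circ\bP\bm{u})\}_j .
\end{align*}
By Lemma~\ref{lem:mom}(i) and (ii), every term has $L^2$ norm $O(\sqrt{P_{jj}})$. Lemma~\ref{lem:mom}(iii) then gives $\|\Gamma-v\|_2=O(\sqrt m)$.

Let a dot denote the $\tau$-derivative with $\bm{Z}$ held fixed. The last expression in (\ref{T}) and Lemma~\ref{lem:mom}(i) show that $\|T\|_q$ and $\|\dot T\|_q$ are $O(\sqrt m)$. Put $Y=T/\sqrt v$. Then $\Es Y=0$ and, for $j\ge1$,
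\[
\Es Y^{j+1}=j\,\Es(Y^{j-1}\Gamma/v)=j\,\Es Y^{j-1}+o(1).
\]
So the moments of $Y$ tend to those of $Z_1$.

Let $K$ be a polynomial in $Y$. Use $\delta(\bm{u})=T+\delta(\bH\bm{u})$, Lemma~\ref{lem:div} with $\bm{w}=K\bH\bm{u}$, and $\dot K=\partial_\tau K+\bm{u}^\top\nabla K$. These give
\[
\frac{d}{d\tau}\Es(\phi K)=\Es[\phi\{\partial_\tau K+K\delta(\bm{u})\}]
=\Es[\phi\{\dot K+KT-(\bP\bm{u})^\top\nabla K\}].
\]
Let ${\rm He}_j$ be the Hermite polynomials, with ${\rm He}_0=1$ and ${\rm He}_{j+1}(y)=y{\rm He}_j(y)-{\rm He}_j'(y)$, and let $\pi_j(t)=\Es\{\phi\,{\rm He}_j(Y)\}$. Then $\pi_0$ is the power function, and
\[
\pi_j'(t)=\pi_{j+1}(t)+\Es\{\phi\,{\rm He}_j'(Y)(v-\Gamma+\dot T)/v\}=\pi_{j+1}(t)+o(1).
\]
Also $|\pi_k(t)|\le\sqrt{k!}+o(1)$ by the Cauchy--Schwarz inequality. Integrating $k$ times, for fixed $k$,
\[
|\pi_0(t)-\Es_{\alpha_0}\{\phi\,L_{t,k}(Y)\}|\le\frac{|t|^k}{\sqrt{k!}}+o(1),\qquad
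L_{t,k}=\sum_{j<k}\frac{t^j}{j!}{\rm He}_j ,
\]
where $Y$ is now computed at $\alpha_0$. For $x\ge0$, convergence of moments gives
\[
\Es_{\alpha_0}\{\phi\,L_{t,k}(Y)\}\le x\gamma+\Es\{L_{t,k}(Z_1)-x\}_++o(1).
\]
As $k\to\infty$, $L_{t,k}(Z_1)$ tends in $L^2$ to $L_t(Z_1)=\exp(tZ_1-t^2/2)$. Hence
$\pi_0(t)\le x\gamma+\Es\{L_t(Z_1)-x\}_++o(1)$. For $x=L_{|t|}(z_\gamma)$ this bound equals $\Phi(|t|-z_\gamma)+o(1)$.

The same argument applies to $\{\pi_0(t)+\pi_0(-t)\}/2$, with $(L_t+L_{-t})/2$ in place of $L_t$ and with $x$ its value at $z_{\gamma/2}$. The bound is then $1-G_{1,t^2}(z_{\gamma/2}^2)+o(1)$. Take $t=\pm\theta\sqrt v$, so that $t^2=\lambda^+$.

(b) We use the second-order Poincar\'e inequality of \citet[Theorem~2.2]{Chat09}. For a smooth function $R$ of $\bm{Z}$, it bounds the total variation distance from the normal law with the same mean and variance by
\[
2\sqrt5\,\bigl\|\,|\nabla R|\,\bigr\|_4\,\bigl\|\,\|\nabla^2R\|_{\rm op}\bigr\|_4\big/\Var R,
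\]
with derivatives taken in $\bm{Z}$. For $R=|\bm{e}|^2$ we have $|\nabla R|\le C|\bm{e}|$ and $\|\nabla^2R\|_{\rm op}\le C(1+\max_i|e_i|)$. Moreover $\sum_i\Es e_i^4\le Cm$ and $\Var R\ge2\sigma^4(1-\eta)m$. The distance is therefore $O(m^{-1/4})$, under both $\mathcal{H}_0$ and the alternatives. By (\ref{rss}), the standardized mean moves by $\pm\sqrt{\lambda^-}+o(1)$ and the ratio of the variances tends to $1$.

(c) If $\Delta=0$, use the chi-square tests based on the $m$ observed errors. For the second assertion, take the factorial designs of Theorem~\ref{thm:info} with $k$ fixed and $\nu_k<r_1^2$. Differentiability in quadratic mean is inherited by statistics \citep{LY88}. So the $m$ copies of $V_k$ form a locally asymptotically normal experiment with information $2m\nu_k$, and the Gaussian power bounds apply \citep[Chapter~15]{vdV98}.
\end{proof}

In the present notation, the first-order power obtained by \cite{LF11} is $1-G_{1,\lambda}(z_{\gamma/2}^2)$ with $\lambda=\lim2n\theta^2$. We can now say exactly when it is available.

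\begin{corollary}\label{cor:iff}
Let $n\to\infty$ and $2n\theta^2\to\lambda\in(0,\infty)$. There are tests of size at most $\gamma$ with $\Pi(\theta)$ and $\Pi(-\theta)$ both tending to $1-G_{1,\lambda}(z_{\gamma/2}^2)$ if and only if $p/n\to0$.
\end{corollary}

\begin{proof}
Suppose that $p/n$ is bounded away from zero along a subsequence. If $m\to\infty$ along a further subsequence, Theorem~\ref{thm:power}(a) applies there with $\limsup\lambda^+<\lambda$. If $m$ is bounded, the power of an invariant test has $\tau$-derivative at most $\sqrt{2m}$ in absolute value, by Theorem~\ref{thm:info}. Its power is then at most $\gamma+o(1)$.

Conversely, let $p/n\to0$. By Theorem~\ref{thm:cost} and (\ref{Dmom}), $S_*=\sum_iU_i+o_p(\sqrt n)$ under $\mathcal{H}_0$, where $U$ is the score at $\alpha_0$. By contiguity this holds under the alternatives too. So the test that rejects for large $|S_*|$ has the stated power.
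\end{proof}

\section{Power loss under small leverages}\label{loss}

If $\bm{\beta}$ is known, the most powerful test is an exact chi-square test with $n$ degrees of freedom. Let $\Pi_0(\theta)$ be its power at level $\gamma$. Let $\Pi_*(\theta)$ be the supremum of $\Pi(\theta)$ over all tests of size at most $\gamma$ when $\bm{\beta}$ is unknown.

\begin{theorem}\label{thm:loss}
Let $n\to\infty$ and $2n\theta^2\to\lambda\in(0,\infty)$. Suppose that $\sum_ih_i^2\le pn^{-\zeta}$ for some fixed $\zeta>0$. Then
\begin{equation}\label{exactloss}
\Pi_0(\theta)-\Pi_*(\theta)=\frac{\sqrt\lambda}{2}\,\Phi'(\sqrt\lambda-z_\gamma)\,\frac{cp}{n}\,\{1+o(1)\}.
\end{equation}
The one-sided size-$\gamma$ test based on $S_*$ has power $\Pi_*(\theta)-o(p/n)$.
\end{theorem}

To leading order, (\ref{exactloss}) is the effect of replacing $\lambda$ by $\lambda(n-cp)/n$. The condition on the design holds whenever $\max_ih_i\le n^{-\zeta}$. It implies $p\le n^{1-\zeta}$, because $\omega^2\ge p^2/n$.

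\begin{proof}
Expectations are taken under $\mathcal{H}_0$. Write $O_*(x)$ for a variable whose $L^q$ norm is $O(x)$ for every $q$. Call an event {\it overwhelming} if its complement has probability $O(n^{-k})$ for every $k$. All variables integrated below have $L^2$ norms bounded by powers of $n$, so such complements contribute negligibly.

{\it Step 1: reduction.} Suppose first that $\theta>0$. Let $f_Q$ be the $\chi^2_n$ density and $x$ its upper $\gamma$ quantile. Then $f_Q(x)\sim\Phi'(z_\gamma)/\sqrt{2n}$ and $\sup|f_Q'|=O(1/n)$. With $\bm{\beta}$ known, the likelihood ratio is $L_x(1+\varrho W)$, where $L_x$ is its value at $Q=x$ and
\[
\varrho=\frac{1-{\rm e}^{-2\theta}}{2}\sim\theta,\qquad W=\frac{{\rm e}^{\varrho(Q-x)}-1}{\varrho}.
\]
Thus $\Pi_0=L_x(\gamma+\varrho\,\Es W_+)$. An invariant test $\phi$ has $\Es(\phi D)=0$ by Lemma~\ref{lem:div}. If its size is at most $\gamma$, its power is therefore
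\begin{equation}\label{dual}
L_x[\Es\phi+\varrho\,\Es\{\phi(W+D)\}]\le L_x\{\gamma+\varrho\,\Es(W+D)_+\}.
\end{equation}
Since $L_xf_Q(x)={\rm e}^{-2\theta}f_Q({\rm e}^{-2\theta}x)$, we have $\varrho L_xf_Q(x)\sim\sqrt\lambda\,\Phi'(\sqrt\lambda-z_\gamma)/(2n)$. It remains to prove that
\begin{equation}\label{claim}
\Es(W+D)_+-\Es W_+=-cp\,f_Q(x)\{1+o(1)\},
\end{equation}
and that the test based on $S_*$ has $\Es\{\phi(W+D)\}=\Es(W+D)_+-o(p/\sqrt n)$.

{\it Step 2: separating $D$ from $Q$.} Regard $D$ as a function of $\bm{Z}$, and let $\rho=(Q/n)^{1/2}$. The vector $\bm{Z}/\rho$ is independent of $Q$. Hence so are
\[
D_0=D(\bm{Z}/\rho),\qquad D_1=\frac{d}{dt}D(t\bm{Z}/\rho)\Big|_{t=1}.
\]
For $t\in[1/2,2]$, each $t$-derivative of $D(t\bm{Z})$ is a finite sum of terms $\bm{A}^\top\bH\bm{B}$, with $A$ and $B$ odd, and terms $\sum_ih_iA_i$. It is thus $O_*(p)$ by Lemma~\ref{lem:mom}. Integrating the next derivative shows that its supremum over $t$ is also $O_*(p)$.

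Now $\rho-1=O_*(n^{-1/2})$, and $\rho\in[1/2,2]$ outside an event of exponentially small probability. The variables $D_0$ and $D_1$ are bounded by a power of $n$. Taylor's formula therefore gives
\begin{equation}\label{polar}
D=D_0+(\rho-1)D_1+O_*(p/n),\qquad D_1=\bm{Z}^\top\nabla_{\bm{Z}}D+O_*(p/\sqrt n).
\end{equation}
In particular $D-D_0=O_*(p/\sqrt n)$. Gaussian integration by parts gives $\Es(\bm{Z}^\top\nabla_{\bm{Z}}D)=\Es\{(Q-n)D\}$. Using (\ref{Dmom}), $\Es D=0$ and $\Es(\rho-1)=O(1/n)$, we obtain
\[
\Es D_1\sim-2cp,\qquad \Es D_0=O(p/n),\qquad \Es D_0^2\sim2cp .
\]
Put $M=\sqrt p\,n^{\zeta/10}$, which is $o(\sqrt n)$. On an overwhelming event, $|D|\le M$, $|D_0|\le M$ and $|D-D_0|\le Mn^{-\zeta/2}$.

{\it Step 3: proof of (\ref{claim}).} Write $(w+d)_+-w_+=d\,1\{w>0\}+\vartheta(w,d)$. The function $\vartheta$ is nonnegative, is $1$-Lipschitz in $d$, and vanishes when $|w|\ge|d|$. Also $\int\vartheta(w,d)\,dw=d^2/2$. By (\ref{polar}) and independence,
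\[
\Es(D\,1\{W>0\})=\Es D_1\,\Es[(\rho-1)1\{Q>x\}]+O(p/n)\sim-2cp\,f_Q(x),
\]
since $\sqrt{2n}(\rho-1)$ is asymptotically standard normal with bounded moments. On $[-M,M]$ the density of $W$ is $f_Q(x)\{1+o(1)\}$ uniformly. By independence again,
\[
\Es\vartheta(W,D_0)\sim f_Q(x)\,\Es D_0^2/2\sim cp\,f_Q(x).
\]
Up to negligible terms, replacing $D_0$ by $D$ changes this expectation by at most $Mn^{-\zeta/2}\Pr(|W|\le M)=o(p/\sqrt n)$. This proves (\ref{claim}).

{\it Step 4: attainment.} Let $S$ be any invariant statistic such that
\begin{equation}\label{close}
|S-T_*|\le Mn^{-\zeta/2}\quad\mbox{on an overwhelming event}.
\end{equation}
By Theorem~\ref{thm:cost}, $S_*$ is one. Let $\phi$ be the size-$\gamma$ test that rejects for large $S$, and let $x_S$ be its critical value. Put $M'=Mn^{-\zeta/3}$, so that $M^2/\sqrt n=o(M')$. For $|y|\le M$,
\[
\Pr(Q+D_0>x+y)=\gamma+f_Q(x)(\Es D_0-y)+O(M^2/n)=\gamma-f_Q(x)\{y+o(M')\}.
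\]
On an overwhelming event $S=Q-n+D_0+o(M')$. Hence $|x_S-(x-n)|\le M'$ for large $n$.

On that event, $\phi$ can differ from $1\{W+D>0\}$ only if $|Q-x|\le2M$. In this range $W=Q-x+O(M^2/\sqrt n)$, so $W+D$ and $S-x_S$ differ by at most $2M'$. A disagreement thus forces $|W+D|\le2M'$. It follows that
\[
\Es(W+D)_+-\Es\{\phi(W+D)\}=O(M'M/\sqrt n)=o(p/\sqrt n).
\]

For $\theta<0$, let $x$ be the lower $\gamma$ quantile, and use $|\varrho|$, $-W$ and $-D$ in (\ref{dual}). The left side of (\ref{claim}) is unaffected by these changes of sign, because $(-y)_+=y_+-y$ and $\Es D=0$. Steps 2--4 then apply, with rejection for small $S$.
\end{proof}

We finally return to the likelihood ratio, Wald, score and gradient statistics, denoted by $S_1,\ldots,S_4$. The likelihood may have several stationary points. We take as unrestricted and restricted estimates those whose fitted values are nearest to the least squares fit. Ties and nonexistence may be settled by any rule that depends only on $\bm{e}$.

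\begin{corollary}\label{cor:four}
Let $p$ be fixed, $\max_ih_i=O(1/n)$ and $2n\theta^2\to\lambda\in(0,\infty)$. With these estimates, the one-sided size-$\gamma$ test based on ${\rm sign}(\widehat\alpha-\alpha_0)|S_i|^{1/2}$ has power $\Pi_*(\theta)-o(1/n)$, for $i=1,2,3,4$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:loss} applies with $\zeta=1/2$. Write $\bH=\bm{V}\bm{V}^\top$ with $\bm{V}^\top\bm{V}=\bm{I}_p$, and parametrize the fitted values as $\bm{X}\bm{\beta}+\bm{V}\bm{t}$. Put
\[
Q(\bm{t})=n+\sum_iU\{\varepsilon_i-(\bm{V}\bm{t})_i\},\qquad
R(\bm{t})=\sum_i\log\cosh\frac{\varepsilon_i-(\bm{V}\bm{t})_i}{2}.
\]
Up to constants, the restricted log-likelihood is $R(\bm{t})-Q(\bm{t})/2$. The log-likelihood maximized over $\alpha$ is $R(\bm{t})-(n/2)\log Q(\bm{t})$, the maximum being at $\alpha^2=\alpha_0^2Q(\bm{t})/n$.

The entries of $\bm{V}$ are $O(n^{-1/2})$. By Lemma~\ref{lem:mom}(i) and Taylor's formula, the following hold on an overwhelming event. The quantities $|\bm{V}^\top\bm{s}|$, $|\bm{V}^\top\bm{u}|$, $|\bm{V}^\top\ve|$ and $|Q-n|/\sqrt n$ are at most $n^{1/100}$. On the ball $|\bm{t}|\le n^{1/50}$,
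\[
\nabla^2Q(\bm{t})=2aJ\bm{I}_p+O(n^{-2/5}),\qquad \nabla^2R(\bm{t})=(b/4)\bm{I}_p+O(n^{-2/5}).
\]
Both log-likelihoods then have gradient $\bm{V}^\top\bm{s}+O(n^{-2/5})$ at zero and Hessian $-J\bm{I}_p+O(n^{-2/5})$ on the ball. Each has exactly one stationary point there, which is its maximum on the ball and equals $\bm{V}^\top\bm{s}/J+O(n^{-1/3})$. These are the stationary points nearest to $\bm{V}^\top\ve$.

Let $\widehat Q$ and $\widetilde Q$ be the values of $Q(\bm{t})$ at the unrestricted and restricted points. By (\ref{g}), both equal
\[
Q-\bm{s}^\top\bH(\bm{U}'-a\bm{s})/J+O(n^{-1/4})=n-ap+T_*+O(n^{-1/4}).
\]
Define
\begin{align*}
j_1(y)&=y-n-n\log(y/n),& j_2(y)&=2n(1-\sqrt{n/y})^2,\\
j_3(y)&=(y-n)^2/(2n),& j_4(y)&=(y-n)(\sqrt{y/n}-1).
\end{align*}
By the formulas in \citet[Section~3]{LF11}, $S_2=j_2(\widehat Q)$, $S_3=j_3(\widetilde Q)$ and $S_4=(\widetilde Q-n)\{(\widehat Q/n)^{1/2}-1\}$. The two maximum properties give $j_1(\widetilde Q)\le S_1\le j_1(\widehat Q)$.

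Each map $y\mapsto{\rm sign}(y-n)j_i(y)^{1/2}$ is increasing, and is asymptotic to $(y-n)/\sqrt{2n}$ as $y/n\to1$. So the signed root of $S_i$ is the image under this map of a point within $O(n^{-1/4})$ of $\widehat Q$. A nondecreasing function of the signed root therefore satisfies (\ref{close}), and Step 4 applies.
\end{proof}

\section{Discussion}\label{discussion}

In normal regression every coefficient costs exactly one observation for inference on the variance, whatever the design. In $\mathcal{BS}$ regression the average cost is larger unless all leverages are $0$ or $1$. Table~\ref{tab} gives the constants for three shapes. At $\alpha=1$, for example, a coefficient costs about $1.36$ observations when the leverages are small. A design made of $m$ pairs, each with its own mean, is worth at most $0.881m$ observations at that shape.

\begin{table}[!htp]
\centering
\caption{Constants of Theorems~\ref{thm:info} and \ref{thm:cost}, computed from (\ref{constants}).}\label{tab}
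\begin{tabular}{ccccc}\hline
$\alpha$ & $b$ & $\psi$ & $\kappa$ & $c$\\\hline
0.5 & 0.947 & 17.053 & 0.097 & 1.114\\
1.0 & 0.843 & 5.157 & 0.239 & 1.361\\
2.0 & 0.656 & 2.344 & 0.381 & 1.775\\\hline
\end{tabular}
\end{table}

These results show how far the analysis of \cite{LF11} for the shape parameter can be taken. Under the conditions of Corollary~\ref{cor:four}, their ordering of the four tests disappears when one tail is tested at its exact size, and no other test can guarantee more power at order $n^{-1}$. The rank continues to determine the leading power loss as $p$ grows, provided the leverages are polynomially small. When $p$ is proportional to $n$, their first-order power is out of reach of every test, and the rank no longer determines the best power.

Some limitations remain. Our bounds concern power guaranteed for all $\bm{\beta}$, and do not restrict what a non-invariant test can achieve at one favoured value. For general designs we have enclosed the maximin power between the values given by $\nu^-$ and $\nu^+$ without identifying it, although (\ref{smallalpha}) shows that the gap is small when $\alpha$ is small. The power results keep $\alpha_0$ fixed, and censored data are not covered.

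\end{document}
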